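# A SHORT CONVERGENCE PROOF FOR PENALIZED ADAPTIVE SEARCH WITH NEARLY MONOTONE FEASIBILITY TOLERANCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits the Adaptive Search with Discarding and Penalization (ASDP) method of Hu and Andradóttir for simulation optimization with stochastic constraints. We give a short, elementary proof that ASDP converges almost surely from inside the feasible region. The proof consists of one moment computation and the observation that, eventually, the best safely feasible candidate is never discarded. We work under the original moment, independence, and sampling assumptions, with the last two made precise, and under weaker conditions on the sample sizes. When the discarding threshold tends to zero, we also require that the feasibility tolerances rebound asymptotically by a factor less than three, as all nonincreasing tolerances do. The original statement omits this requirement, and we show that it is false without it.

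## 1 INTRODUCTION

This paper gives a short convergence proof for a random search method that addresses the problem

$$
\begin{aligned}
&\underset{\theta\in\Theta}{\text{Maximize}} \quad f(\theta)=E[h(\theta,X)]\\
&\text{subject to}\quad g_j(\theta)=E[u_j(\theta,Y_j)]\le b_j,\quad j\in\mathscr C.
\end{aligned}\tag{1}
$$

Here $\Theta\subseteq\mathbb R^s$, the index set $\mathscr C$ is finite, $X$ and $Y_j$ are random elements, and the expectations are accessible only through simulation. We write $f^*$ for the optimal value of (1) and suppose that $\bar f=\sup_{\theta\in\Theta}f(\theta)$ is finite.

For problems without stochastic constraints, Andradóttir and Prudius (2010) analyzed adaptive search with resampling, and Hu and Andradóttir (2019) studied a framework that also discards inferior points. Zhou and Jiang (2026) considered blind random search with a single incumbent and subgaussian noise. They proved convergence by showing that the incumbent's true value is monotone once the comparison threshold dominates the noise; see also Zhou and Spall (2026).

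For problems with stochastic constraints, Park and Kim (2015) developed a penalty method on discrete domains. On continuous domains, Hu and Andradóttir (2014a) introduced ASDP and stated, as their Theorem 1, that it converges almost surely from inside the feasible region. Their outline of the proof fixes an accuracy $\varepsilon$ and reduces the theorem to two probabilistic claims, one about losing all $\varepsilon$-optimal interior points and one about selecting badly while such a point is present. Both claims are deferred to a working paper (Hu and Andradóttir 2014b). We have not seen that paper or any other complete proof, so our comparison is with the published outline.

In our proof, no probability involving discarding or selection is estimated. A single expectation controls all the estimation errors. The rest is deterministic: the value of the best safely feasible candidate is eventually nondecreasing, and one inequality then gives both feasibility and optimality. The argument also lowers the constant 3 in the three original sample size conditions to 2.

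Several ingredients come from earlier work. Comparing the current estimate with a retained interior point, and the margin $2\xi_i$ for such points, are from the outline of Hu and Andradóttir (2014a). Summing moment bounds over sampled points and sample sizes is a standard device, used by Andradóttir and Prudius (2010). Our monotone quantity is a counterpart, for constrained problems with many candidates, of the one in Zhou and Jiang (2026).

We do not prove the original statement verbatim, because it is false as printed. It allows the feasibility tolerances to oscillate, and large oscillations destroy convergence when the discarding threshold vanishes. In that case we assume that the tolerances rebound asymptotically by a factor less than three, and we show that this bound cannot be relaxed. The tolerances that Hu and Andradóttir (2014a) use in their experiments are decreasing, and so are covered.

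Section 2 recalls the algorithm. Section 3 contains the assumptions, the theorem, and its proof. Section 4 gives counterexamples that explain our hypotheses, and Section 5 concludes.

## 2 THE ASDP ALGORITHM

We first fix notation. We write $a_i\asymp i^{-\gamma}$ if $i^\gamma a_i$ stays between two positive constants; Hu and Andradóttir (2014a) denote this by $a_i=\Omega(i^{-\gamma})$. ASDP samples from $\Theta$ in iterations $1=M(1)<M(2)<\cdots$, and we call iteration $M(i)$ *stage* $i$. Its other parameters are positive sequences $\{\lambda_i\}$ (penalties), $\{\xi_i\}$ (feasibility tolerances), and $\{\delta_i\}$ (discarding thresholds), and nondecreasing integers $K(i)\ge Ci^c$, where $C,c>0$.

Let $\hat f_i(\theta)$ and $\hat g_{j,i}(\theta)$ be the averages of all observations of $f(\theta)$ and $g_j(\theta)$ collected through stage $i$. At that stage, we say that $\theta$ is

- *unpenalized* if $\hat g_{j,i}(\theta)\le b_j-\xi_i$ for all $j\in\mathscr C$;
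- *certified* if $\hat g_{j,i}(\theta)\le b_j-3\xi_i$ for all $j\in\mathscr C$.

Put $G_i(\theta)=0$ if $\theta$ is unpenalized and $G_i(\theta)=1$ otherwise. Candidates are ranked by the score

$$F_i(\theta)=\hat f_i(\theta)-\lambda_iG_i(\theta).$$

**Algorithm 1** (ASDP; Hu and Andradóttir 2014a). Start with $\Theta_0^*=\emptyset$. For $i=1,2,\ldots$:

1. Draw $\theta_i\in\Theta$ by a sampling strategy and apply an acceptance criterion, which may simulate $\theta_i$. The candidate set $\Theta_i^+$ is $\Theta_{i-1}^*\cup\{\theta_i\}$ if $\theta_i$ is accepted, and $\Theta_{i-1}^*$ otherwise.
2. Simulate every $\theta\in\Theta_i^+$ until it has at least $K(i)$ observations of $f(\theta)$ and of each $g_j(\theta)$.
3. Choose the current estimate $\theta_i^*\in\arg\max_{\theta\in\Theta_i^+}F_i(\theta)$.
4. If $\theta_i^*$ is certified, discard every candidate $\theta$ with $F_i(\theta_i^*)-F_i(\theta)>\delta_i$. Let $\Theta_i^*$ consist of the candidates not discarded.
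5. In each iteration strictly between $M(i)$ and $M(i+1)$, take further observations at a point of $\Theta_i^*$ chosen by a resampling strategy.

Until the first point is accepted, steps 2–5 are skipped and $\Theta_i^*=\emptyset$.

## 3 CONVERGENCE ANALYSIS

This section states and proves the convergence theorem. Let $\Theta_{\mathscr F}$ be the set of feasible points of (1), and define

$$\Theta_{\varepsilon,\Delta}=\{\theta\in\Theta: f(\theta)\ge f^*-\varepsilon\text{ and }g_j(\theta)\le b_j-\Delta\text{ for all }j\in\mathscr C\}.$$

To measure how far the tolerances rebound, put

$$\bar\xi_i=\sup_{k\ge i}\xi_k,\qquad \rho=\limsup_{i\to\infty}\bar\xi_i/\xi_i.$$

Thus $\rho=1$ if $\{\xi_i\}$ is nonincreasing. We use three assumptions.

**Assumption 1** At every $\theta\in\Theta$, simulation provides a sequence of independent, unbiased observations of $f(\theta)$, and likewise of each $g_j(\theta)$. There are integers $l,w\ge2$ and a constant $R$, not depending on $\theta$, such that the central moments of order $2l$ of the objective observations and of order $2w$ of the constraint observations are at most $R$.

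**Assumption 2** If $\theta_m$ has not been sampled before, then conditionally on $\theta_1,\ldots,\theta_m$, the observation sequences at $\theta_m$ have the properties in Assumption 1. These sequences are infinite, and the algorithm reads them in order as needed.

**Assumption 3** For every $\varepsilon>0$ there is a $\Delta(\varepsilon)>0$ such that, almost surely, $\theta_i\in\Theta_i^+\cap\Theta_{\varepsilon,\Delta(\varepsilon)}$ for infinitely many $i$.

These are the assumptions of Hu and Andradóttir (2014a), with two points made explicit. First, their Assumption 2 says in words that the randomness behind estimation is independent of that behind algorithmic decisions. We take this to mean that choosing a point does not bias its observations; Example 1 shows that such a reading is necessary. We require no independence between different sequences, so common random numbers are allowed whenever Assumption 2 holds.

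Second, their Assumption 3 is written with the set of all points accepted so far in place of $\Theta_i^+$. The two versions differ only if a discarded point is sampled again and rejected. Such a visit never reaches the candidate set, and we do not count it as an acceptance.

**Theorem 1** *Let Assumptions 1–3 hold, and let $\liminf_{i\to\infty}\lambda_i>\bar f-f^*$. Suppose that $\delta_i\asymp i^{-\gamma_1}$ and $\xi_i\asymp i^{-\gamma_2}$ with $\gamma_2>0$, and that*

$$c(l-1)>2,\qquad c(l-1)-2\gamma_1l>2,\qquad c(w-1)-2\gamma_2w>2.\tag{2}$$

*If $\gamma_1>0$, suppose also that $\rho<3$. Then, almost surely, $\theta_i^*\in\Theta_{\mathscr F}$ for all large $i$ and $f(\theta_i^*)\to f^*$.*

The original statement has 3 on the right-hand sides of (2) and no condition on $\rho$. Proposition 1 below shows that this condition cannot be dropped.

**Proof of Theorem 1:** *The errors are small.* Let

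$$e_i=\max_{\theta\in\Theta_i^+}|\hat f_i(\theta)-f(\theta)|,\qquad d_i=\max_{\theta\in\Theta_i^+,\ j\in\mathscr C}|\hat g_{j,i}(\theta)-g_j(\theta)|,$$

where an empty maximum is 0. If $\theta_m$ has not been sampled before, let $Z_{m,k}$ be its $k$th objective observation minus $f(\theta_m)$. Otherwise let $Z_{m,k}=0$. Put $\bar Z_{m,n}=n^{-1}\sum_{k\le n}Z_{m,k}$.

Condition on $\theta_1,\ldots,\theta_m$ and expand $(\sum_{k\le n}Z_{m,k})^{2l}$. A product in which some index occurs exactly once has mean zero. Every other product involves at most $l$ distinct indices, so there are at most $n^ll^{2l}$ of them, and each has mean at most $R$ by Hölder's inequality. Hence $E[\bar Z_{m,n}^{2l}]\le l^{2l}Rn^{-l}$. Every candidate at stage $i$ is one of $\theta_1,\ldots,\theta_i$ and has at least $K(i)$ observations, so

$$E[e_i^{2l}]\le\sum_{m\le i}\ \sum_{n\ge K(i)}E[\bar Z_{m,n}^{2l}]=O\big(i^{1-c(l-1)}\big).$$

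If $c(l-1)-2\gamma l>2$, then $\sum_i(i^\gamma e_i)^{2l}$ has finite mean, and so $i^\gamma e_i\to0$ almost surely. The same computation applies to each constraint, with $w$ in place of $l$. By (2), almost surely,

$$e_i\to0,\qquad e_i/\delta_i\to0,\qquad d_i/\xi_i\to0.\tag{3}$$

Fix a sample path on which (3) holds and the event in Assumption 3 occurs for $\varepsilon=1,\frac12,\frac13,\ldots$. Suppose first that $\rho<3$.

*The best safe candidate survives.* Choose $a\in(0,1]$ such that $(1+2a)\bar\xi_i\le3\xi_i$ for all large $i$; for nonincreasing tolerances, $a=1$ will do. We consider only $i$ so large that this inequality holds, $d_i\le a\xi_i$, and $2e_i\le\delta_i$. Call $\theta$ *safe* at stage $i$ if $g_j(\theta)\le b_j-(1+a)\bar\xi_i$ for all $j\in\mathscr C$. For every candidate,

$$\text{certified}\ \Longrightarrow\ \text{safe}\ \Longrightarrow\ \text{unpenalized}\ \Longrightarrow\ \text{feasible},\tag{4}$$

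because the corresponding margins $3\xi_i$, $(1+a)\bar\xi_i$, $\xi_i$, $0$ drop by at least $a\xi_i\ge d_i$ at each step.

Let $v_i$ be the largest value of $f$ among the safe points of $\Theta_i^+$, with $v_i=-\infty$ if there are none. Since $v_i\le f^*$ and $\bar\xi_i\to0$, Assumption 3 gives $\limsup_i v_i=f^*$.

A safe candidate $\theta$ with $f(\theta)=v_i$ cannot be discarded at stage $i$. If it were, $\theta_i^*$ would be certified. By (4), both points would be safe and unpenalized, and we would have

$$f(\theta_i^*)-f(\theta)\ge F_i(\theta_i^*)-F_i(\theta)-2e_i>\delta_i-2e_i\ge0,$$

contrary to the choice of $\theta$. As $\bar\xi_{i+1}\le\bar\xi_i$, the point $\theta$ is still safe at stage $i+1$. Thus $v_i$ is eventually nondecreasing, and $v_i\to f^*$.

*The estimate converges.* Comparing the score of $\theta_i^*$ with that of the best safe candidate, which is unpenalized, gives

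$$f(\theta_i^*)-\lambda_iG_i(\theta_i^*)\ \ge\ v_i-2e_i\ \longrightarrow\ f^*.\tag{5}$$

If $G_i(\theta_i^*)=1$ infinitely often, then (5) forces $\liminf_i\lambda_i\le\bar f-f^*$, which is excluded. So $\theta_i^*$ is eventually unpenalized, hence feasible by (4). Then $f^*\ge f(\theta_i^*)\ge v_i-2e_i$, and $f(\theta_i^*)\to f^*$.

*The case $\gamma_1\le0$.* Now $\rho$ is arbitrary, but $\delta=\inf_i\delta_i>0$. Take $a=1$. The condition $\rho<3$ was used only for the first implication in (4), and that implication only for the monotonicity of $v_i$. A certified point is still unpenalized, hence feasible. Discarding the best safe candidate therefore requires $\delta<f^*-v_i+2e_i$. So for large $i$, the inequality $v_i\ge f^*-\delta/2$ implies $v_{i+1}\ge v_i$. Since $\limsup_iv_i=f^*$, the sequence $v_i$ is again eventually nondecreasing, and the rest is unchanged. ∎

If step 4 of the algorithm is modified to certify with margin $3\bar\xi_i$ instead of $3\xi_i$, then (4) holds with $a=1$, and the same proof needs no condition on $\rho$. For nonincreasing tolerances, this modification leaves the algorithm as it is.

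## 4 SHARPNESS ANALYSIS

This section, which is not needed for the proof above, explains the condition on $\rho$ and our reading of Assumption 2. The danger with rebounding tolerances is that a certified point can eliminate all its rivals and then be penalized itself.

**Proposition 1** *Suppose that $\xi_i\to0$, $\delta_i\to0$, and $\bar\xi_i>3\xi_i$ for infinitely many $i$. Let $\lambda_i=2$ and accept every sampled point. There are a noise-free problem with $\bar f-f^*=1$ and a sampling strategy, satisfying Assumptions 1–3 for all $l,w\ge2$, such that infinitely often $\theta_i^*$ is infeasible and $f(\theta_i^*)=f^*+1$.*

**Proof of Proposition 1:** Maximize $f(\theta)=\theta$ on $\Theta=[-1,1]$ subject to $g(\theta)=\theta\le0$, with exact observations. Then $f^*=0$ and $\bar f=1$. Put $x_0=-1$ and $k_0=0$. For $r=1,2,\ldots$, choose stages $k_r>i_r>k_{r-1}+r$ such that

$$\xi_{k_r}>3\xi_{i_r}\qquad\text{and}\qquad x_r:=-3\xi_{i_r}>x_{r-1}+\delta_{i_r}.$$

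The first inequality can be met with $i_r$ arbitrarily large, and the second holds for all large $i_r$ because $x_{r-1}<0$.

Sample $x_r$ at stage $i_r$, the points $x_1,\ldots,x_r$ at stages $k_r+1,\ldots,k_r+r$, and the point 1 at all other stages. Every $x_r$ with $r\ge1$ is strictly feasible and is sampled infinitely often, and $x_r\to0$. Hence Assumption 3 holds.

At stage $i_r$, the point $x_r$ is certified and has score $x_r$. Every other candidate has score at most $x_{r-1}$, including the point 1, whose score is always $-1$. So all candidates except $x_r$ are discarded, and consequently $1\in\Theta_{k_r}^+\subseteq\{x_r,1\}$. At stage $k_r$ we have $x_r>-\xi_{k_r}$, so $x_r$ is penalized and has score $x_r-2<-1$. Therefore $\theta_{k_r}^*=1$ for every $r\ge1$. ∎

Proposition 1 applies to all sequences $\delta_i\asymp i^{-\gamma_1}$ and $\xi_i\asymp i^{-\gamma_2}$ with $\gamma_1,\gamma_2>0$ and $\rho>3$. It also applies to some with $\rho=3$, such as

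$$\delta_i=\frac1i,\qquad \xi_i=\begin{cases}1/i,& i\text{ odd},\\ 6/(2i-3),& i\text{ even}.\end{cases}$$

With $\gamma_1=\gamma_2=1$, $l=w=2$, $c=8$, and $K(i)=i^8$, this example meets every hypothesis printed in Theorem 1 of Hu and Andradóttir (2014a), and both conclusions fail. In particular, $\rho<3$ cannot be weakened to $\rho\le3$. We do not classify the individual sequences on the boundary $\rho=3$.

The next example shows that, in Assumption 2, it is not enough for the sampler's own random numbers to be independent of the simulation.

**Example 1** Take no constraints, $\Theta=[0,1]\times[0,\infty)$, $X$ uniform on $[0,1]$, and

$$h((y,t),x)=x-\mathbb 1_{\{t>0\}}+t\,\mathbb 1_{\{x=y\}}.$$

Assumption 1 holds, with $f(y,t)=\frac12-\mathbb 1_{\{t>0\}}$. Let the $k$th observation at every point use the same copy $X_k$ of $X$. Take $M(i)=i$ and $K(i)=i^8$, and accept every point.

Sample the optimal point $(0,0)$ at odd stages, so that Assumption 3 holds and the first stage reveals $X_1$. At even stages, sample $(X_1,3K(i))$. This sampler uses no random numbers of its own. Yet at every even stage the new point has sample mean at least 2, while that of $(0,0)$ is at most 1. Hence $f(\theta_i^*)=f^*-1$ for all even $i$.

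## 5 CONCLUSION

Under Assumptions 1–3 and the parameter conditions of Theorem 1, the almost sure convergence of ASDP from inside the feasible region follows from one moment bound and the eventual monotonicity of the best safe value. The proof needs smaller sample sizes than the original statement. It also identifies a condition missing from that statement: when the discarding threshold vanishes, the rebounds of the feasibility tolerances must be limited, and the critical factor is three.

## REFERENCES

Andradóttir, S., and A. A. Prudius. 2010. "Adaptive Random Search for Continuous Simulation Optimization". *Naval Research Logistics* 57:583–604.

Hu, L., and S. Andradóttir. 2014a. "A Penalty Function Approach for Simulation Optimization with Stochastic Constraints". In *Proceedings of the 2014 Winter Simulation Conference*, edited by A. Tolk, S. Y. Diallo, I. O. Ryzhov, L. Yilmaz, S. Buckley, and J. A. Miller. IEEE.

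Hu, L., and S. Andradóttir. 2014b. "Simulation-Based Continuous Optimization with Stochastic Constraints". Working paper, as cited in Hu and Andradóttir (2014a).

Hu, L., and S. Andradóttir. 2019. "An Asymptotically Optimal Set Approach for Simulation Optimization". *INFORMS Journal on Computing* 31:21–39.

Park, C., and S.-H. Kim. 2015. "Penalty Function with Memory for Discrete Optimization via Simulation with Stochastic Constraints". *Operations Research* 63:1195–1212.

Zhou, Z., and X. Jiang. 2026. "Blind Random Search with Noisy Loss Measurements: Averaging, Thresholding, and Almost Sure Convergence". arXiv:2609.04636.

Zhou, Z., and J. C. Spall. 2026. "Blind Random Search with Noisy Measurements: Almost Sure Convergence and Convergence Rates". arXiv:2610.33302.
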